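\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\tS}{\tilde S}
\newcommand{\ttau}{\tilde\tau}

\begin{document}

\title[Nonlinear ICA With an Unknown Clock]{Nonlinear Independent Component Analysis\\ For Signals With an Unknown Clock}
\author{Claude}
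\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that independent signals can be recovered from the curve traced by their nonlinear mixture, without any time stamps. Stationary sources are mixed by an unknown diffeomorphism and run by an unknown common time change, which may depend on their entire past and future. Under mild regularity, $d\ge3$ continuous semimartingale sources are identifiable up to permutation and monotone scaling if and only if no two of them are monotone images of Gaussian processes with the same law. This is false for $d=2$. The same criterion is exact for differentiable Gaussian sources in every dimension. For $d\ge6$, differentiable sources with arbitrary velocity distributions are identifiable whenever no two of them, after rescaling, have the same Gaussian law of position and velocity. The last result rests on a Darmois--Skitovich theorem for directions, which holds in dimension at least six and fails in dimension three. It leads to a contrast function made of line integrals, whose minimisers are consistent from a single curve, simultaneously for all time changes.
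\end{abstract}

\maketitle

\section{Introduction}
\noindent
Many recordings show which states a system went through, and in which order, but not how much of the system's own time passed in between. A speaker changes tempo, a market runs on trading activity, and a developing cell is ordered by pseudotime. If the system consists of independent parts $S=(S^1,\dots,S^d)$ and is seen through an invertible sensor $f$, the recording has the form
\begin{equation}\label{model}
X_u=f\big(S_{\tau(u)}\big),\qquad u\ge0 .
\end{equation}
Only $X$ is given. The source $S$, the mixing $f$ and the clock $\tau$ are unknown. Since $\tau$ may depend on $S$ in any way, the observer has in effect an oriented curve in $\R^d$ and nothing else. The problem of blind source separation then reads:
\begin{equation}\label{question}
\text{\emph{Does the curve traced by a nonlinear mixture determine its sources?}}
\end{equation}
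A common clock makes independent signals dependent. It also changes their two-time distributions, and even the fraction of time they spend in each region. The next example shows that it can create a second, equally good explanation of the data.

\begin{example}\label{ex:intro}
Let $\dd S^i=(\theta_i-S^i)\,\dd t+\sqrt{2S^i}\,\dd B^i$, $i=1,2$, be independent and stationary, with $\theta_i\ge1$, and put $\theta=\theta_1+\theta_2$. In the coordinates $r=x_1+x_2$ and $z=x_1/r$ the generator of $S$ is
\[
\frac1r\Big[\big(r^2\partial_r^2+r(\theta-r)\partial_r\big)+\big(z(1-z)\partial_z^2+(\theta_1-\theta z)\partial_z\big)\Big].
\]
On the clock $\int\dd t/r$, the total $S^1+S^2$ and the share $S^1/(S^1+S^2)$ are therefore independent positive recurrent diffusions. (This is a form of the skew product of Warren and Yor \cite{WY}.) No observer of the curve can tell which of the two pairs is the source. \hfill$\blacklozenge$
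\end{example}

For linear $f$, independence identifies non-Gaussian sources by the Darmois--Skitovich theorem \cite{Dar,Ski}, on which Comon \cite{Com} built Independent Component Analysis (ICA). For nonlinear $f$ and data without temporal structure, it does not \cite{HP}. Temporal dependence restores identifiability, as was shown in \cite{SZW,HM,H21} and, for wide classes of continuous-time processes, by Schell and Oberhauser \cite{SO}. These results use observations made at known times.

The work \cite{SO} also suggests question \eqref{question}. Its identifiability theorems use the laws of $(X_s,X_t)$ at fixed times, whereas its estimator uses path signatures, which are invariant under reparametrisation. One is led to ask whether the parametrisation is needed at all. For broad classes of stationary sources we prove that it is not. Our contributions are the following.

\begin{description}[leftmargin=1.5em]
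\item[A Darmois--Skitovich Theorem for Directions] For $d\ge6$, whether a linear mixture of centred independent variables has independent coordinates can be decided from the length-weighted distribution of its direction (Theorem~\ref{thm:dir}). Only first moments are assumed.
\item[Identifiability Without a Clock] We answer \eqref{question} for differentiable sources (Theorem~\ref{thm:main}), semimartingale sources (Theorem~\ref{thm:ito}) and Gaussian sources (Theorem~\ref{thm:gauss}). In the last two cases our condition is necessary and sufficient.
\item[Consistent Separation From One Curve] For differentiable sources we give a reparametrisation-invariant contrast and prove that its minimisers converge to the true demixing maps (Theorem~\ref{thm:cons}).
\end{description}

Section~\ref{s:summary} summarises the results. Section~\ref{s:linear} treats the linear problem, Section~\ref{s:model} sets up the source model, and Section~\ref{s:main} proves identifiability and discusses related work. Examples follow in Section~\ref{s:examples}, and the contrast and its consistency in Sections~\ref{s:contrast} and~\ref{s:cons}. The more technical proofs are in the appendix.

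\section{Summary of Contribution}\label{s:summary}

\subsection{Identifiability (Theorems \ref{thm:main}, \ref{thm:ito}, \ref{thm:gauss})}
A map $h$ is a candidate solution of \eqref{question} if the curve $h(X)$ can be timed so that it becomes a stationary process with independent components. We ask whether every such $h$ returns the sources up to order and monotone scaling.

One obstruction is present even when the clock is known. If two sources become Gaussian processes with the same law after monotone scaling, they can be rotated into each other. We call them \emph{Gaussian twins}. We speak of \emph{weak twins} if this is only required of the joint law of position and velocity at one instant. Under the regularity in Assumption~\ref{ass}, we obtain the following.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Sources & Dimension & Identifiable without a clock\\
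\hline
continuous semimartingales & $d\ge3$ & iff there are no Gaussian twins\\
differentiable, Gaussian & $d\ge2$ & iff there are no Gaussian twins\\
differentiable, Gaussian velocities & $d\ge3$ & if there are no weak twins\\
differentiable, symmetric velocities & $d\ge5$ & if there are no weak twins\\
differentiable, arbitrary velocities & $d\ge6$ & if there are no weak twins\\
\hline
\end{tabular}
\end{center}

\noindent
No Markov property and no density for two-time laws is assumed. The clock need not be adapted, stationary or absolutely continuous. Additional sources make the problem easier, because disjoint groups of independent sources act as clocks for each other.

\subsection{Blind Inversion via Optimisation (Theorem \ref{thm:cons})}
For differentiable sources without weak twins, the proof uses only long-run averages of line integrals along the curve. These satisfy $O(d^2)$ families of quadratic identities exactly when the coordinates are the right ones. The squared defects of the identities form a contrast, which can be minimised without estimating the clock.

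\subsection{Notation}
We write $[d]=\{1,\dots,d\}$, with $d\ge2$, and $w_A=(w_j)_{j\in A}$ for $A\subseteq[d]$. The direction of a vector is $\hat w=w/|w|$, with $\hat0=0$, and $\hat w_A$ is the direction of $w_A$. We set $0^0=1$. A random vector or process is \emph{IC} if its components are mutually independent. A \emph{box} is a product of open intervals. A map on a box is \emph{monomial} if it is a coordinatewise $C^1$-diffeomorphism followed by a permutation. Diffeomorphisms are onto their images, $J_\varrho$ is the Jacobian of $\varrho$, and $\vartheta_t$ is the time shift on paths.

\section{Linear Independent Component Analysis From Directions}\label{s:linear}

\subsection{The Classical Framework}
We use the following form of the classical theorem; see \cite{KLR,Com,For}.

\begin{theorem}[Darmois--Skitovich]\label{thm:DS}
Let $M$ be an invertible matrix and let both $V$ and $MV$ be IC. If column $j$ of $M$ has at least two non-zero entries, then $V_j$ is Gaussian or constant.
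\end{theorem}

Join row $k$ and column $j$ of an orthogonal matrix $O$ if $O_{kj}\ne0$. The connected components are square submatrices, the \emph{blocks} of $O$. If $\Delta$ and $\Delta'=O\Delta O^\intercal$ are both diagonal, then $O_{kj}\Delta_{jj}=\Delta'_{kk}O_{kj}$, and hence
\begin{equation}\label{block}
\Delta_{jj}\ \text{ is constant over the columns of each block.}
\end{equation}

\begin{lemma}\label{lem:DS}
Let $M$ be invertible and let $V$ and $MV$ be IC.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\E V_j=0$ and $\E|V_j|=1$ for all $j$, then the rows of $M$ are pairwise orthogonal and $\E|(MV)_k|$ is the Euclidean length of row $k$.
\item If $M$ is orthogonal, then the $V_j$ belonging to a block of size at least two are Gaussian with a common variance, possibly zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G$ be the set of Gaussian indices. Each column outside $G$ has one non-zero entry, and these entries lie in distinct rows. The remaining rows are supported in $G$ and span $\R^G$. For a row $k$ of the first kind, $(MV)_k$ is thus independent of $V_G$, so $0=\E[(MV)_k\mid V_G]=\sum_{j\in G}M_{kj}V_j$. Such a row therefore has a single non-zero entry. The claim follows because $V_G$ is an isotropic Gaussian vector.

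(ii) A column with one non-zero entry has that entry equal to $\pm1$ and forms its own block. Apply Theorem~\ref{thm:DS}, and then \eqref{block} to the covariance matrix of the block.
\end{proof}

\subsection{A Darmois--Skitovich Theorem for Directions}
A clock multiplies a velocity $w$ by an unknown positive number and divides the time spent by the same number. What survives are averages of functions that are positively homogeneous of degree one in $w$. The next definition records consequences of independence that can be expressed by such averages.

Let $\cH_A^s$ consist of the functions $(y,w)\mapsto|w_A|^s\,b(y_A,\hat w_A)$ on $\R^d\times\R^d$, with $b$ bounded, Borel and complex-valued. Put
\[
\cA=\big\{(A,1):|A|\in\{1,d-1\}\big\}\cup\big\{(A,\tfrac12):|A|=2<d\big\}.
\]

\begin{definition}[Projectively IC]\label{def:pic}
A pair $(Y,W)$ of random vectors in $\R^d$ with $\E|W|<\infty$ is \emph{projectively IC} if
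\begin{equation}\label{pic}
\E[g g']\;\E[\tilde g\tilde g']=\E[g\tilde g']\;\E[\tilde g g']
\end{equation}
for all $(A,s)\in\cA$, all $g,\tilde g\in\cH_A^s$ and all $g',\tilde g'\in\cH_{A^c}^{1-s}$, the functions being evaluated at $(Y,W)$. A vector $W$ is projectively IC if $(0,W)$ is.
\end{definition}

\begin{remark}\label{rem:pic}
(i) If the pairs $(Y_k,W_k)$, $k\in[d]$, are independent, then \eqref{pic} holds. Each product in \eqref{pic} is homogeneous of degree one in $w$.

(ii) Condition \eqref{pic} says that $(Y_A,\hat W_A)$ and $(Y_{A^c},\hat W_{A^c})$ are independent under the normalisation of the measure $|W_A|^s|W_{A^c}|^{1-s}\,\P$, whenever that measure is non-zero. Conditioning a product measure on $(Y_A,Y_{A^c})$ gives a product measure. Hence the conditional law of $W$ given $Y=y$ is projectively IC for almost every $y$.
\end{remark}

\begin{theorem}\label{thm:dir}
Let $V$ be IC with integrable, centred, non-constant coordinates. Let $M$ be invertible and suppose that $W=MV$ is projectively IC. Then $W$ is IC in each of the following cases:
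\begin{center}
\upshape (a) $d\ge6$;\qquad (b) $d=5$ and $V$ is symmetric;\qquad (c) $V$ is Gaussian.
\end{center}
\end{theorem}

Some restriction on the dimension is necessary.

\begin{example}[Failure for $d=3$]\label{ex:laplace}
Let $V_1,V_2,V_3$ be independent standard Laplace variables and $W=(V_1+V_2,V_1-V_2,V_3)$. The pair $(W_1,W_2)$ has density $\frac18e^{-\max(|w_1|,|w_2|)}$, so $W$ is not IC. This is the density of $R\,(U_1,U_2)$ for independent $R\sim\Gamma(3)$ and $U_1,U_2$ uniform on $[-1,1]$. For $g$ homogeneous of degree one and an independent $R'\sim\Gamma(4)$,
\[
\E g(W)=\E\big[R\,g(U_1,U_2,V_3/R)\big]=3\,\E g(U_1,U_2,V_3/R').
\]
The last vector is IC, so $W$ is projectively IC. \hfill$\blacklozenge$
\end{example}

The proof uses the local Pexider equation twice. It states that if $F_1,F_2,F_3$ are continuous, vanish at $0$, and satisfy $\sum F_j(t_j)=0$ for all small $t_j$ with $\sum t_j=0$, then near $0$ they all equal one linear function.

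\begin{proof}[Proof of Theorem \ref{thm:dir}]
Apply \eqref{pic} with $(A,s)=(\{k\},1)$, $g=w_k$, $\tilde g=|w_k|$ and $\tilde g'=1$. As $\E W_k=0$, we get
\begin{equation}\label{regress}
\E\big[W_k\,G(W_{[d]\setminus\{k\}})\big]=0
\end{equation}
for every bounded Borel $G$ that is invariant under positive dilations. In case (c), the choice $G=\operatorname{sgn}W_l$ shows that $W_k$ and $W_l$ are uncorrelated, and we are done. Assume (a) or (b).

\smallskip\noindent
\emph{Step 1: Mellin transforms.} Fix $k$. Let $\eta$ be row $k$ of $M$ and $b$ column $k$ of $M^{-1}$. Then $\eta\cdot b=1$, and $\xi\cdot V$ is a linear combination of the $W_l$ with $l\ne k$ exactly when $\xi\cdot b=0$. A \emph{probe} is a pair $(B,\xi)$, where $B\subseteq[d]$ and $\xi\neq0$ is supported in $B$ with $\xi\cdot b=0$. Every two-element set carries a probe. Given a probe, put $U=\xi\cdot V$ and $R=\sum_{j\in B}\eta_jV_j$, and for $t\in\R$ let
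\[
m(t)=\E\big[U^{\ii t};U>0\big],\qquad n(t)=\E\big[R\,U^{\ii t};U>0\big].
\]
Both functions are continuous, and $m(0)>0$ because $U$ is centred and non-constant. The function $z\mapsto\E[U^z;U>0]$ is holomorphic on $0<\operatorname{Re}z<1$, continuous on the closed strip and not identically zero. By Schwarz reflection, $m$ vanishes on no interval. So $\lambda=n/m$ is defined on a dense open set containing $0$. The $V_j$ with $j\notin B$ are centred and independent of $U$, so \eqref{regress} with $G=\one_{\{U>0\}}$ gives $\lambda(0)=0$.

Take two or three probes with disjoint sets $B_\nu$, and real numbers $t_\nu$ with sum zero. Then $G=\prod_\nu U_\nu^{\ii t_\nu}\one_{\{U_\nu>0\}}$ is invariant under dilations. By \eqref{regress} and independence,
\begin{equation}\label{probes}
\sum\nolimits_\nu\lambda_\nu(t_\nu)=0\qquad\text{whenever all terms are defined.}
\end{equation}
We claim that there is a real number $c$ such that
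\begin{equation}\label{linear}
n(t)=\ii ct\,m(t)\qquad\text{for all }t\in\R\text{ and all probes with }|B|\le3 .
\end{equation}

In case (a), any probe on a two-element set is one of three probes on disjoint two-element sets. By \eqref{probes} and Pexider's equation, the three $\lambda_\nu$ equal one linear function on some interval $(-\delta,\delta)$. Since $\lambda_\nu(-t)=\overline{\lambda_\nu(t)}$, this function is $\ii ct$ with $c$ real. Applying \eqref{probes} at $(t',-t,t-t')$ gives
\[
\lambda_1(t')-\ii ct'=-\lambda_2(-t)-\ii ct\qquad\text{for }|t'-t|<\delta ,
\]
where $t$ and $t'$ range over dense sets. So $\lambda_1(t')-\ii ct'$ is constant on its whole domain, and hence zero. By \eqref{probes} for two probes, every probe disjoint from the first one satisfies $\lambda(t)=\ii ct$ with the same $c$. The disjointness graph on two-element subsets of $[d]$ is connected, and every $B$ with $|B|\le3$ is disjoint from such a subset. This proves \eqref{linear}.

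In case (b), the probes $(B,\xi)$ and $(B,-\xi)$ have the same $m$ and opposite $n$. If $|B|\le3$, comparing both with one disjoint probe in \eqref{probes} shows that they have the same $\lambda$. Hence \eqref{linear} holds with $c=0$.

\smallskip\noindent
\emph{Step 2: Characteristic functions.} By Fourier inversion in $\log|u|$, identity \eqref{linear} for $(B,\pm\xi)$ gives $\E[RF(U)]=c\,\E[UF'(U)]$ for all $F\in C_c^\infty(\R\setminus\{0\})$. Take $F(u)=(e^{\ii u}-1)\chi(N^{-1}\log|u|)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Letting $N\to\infty$, dominated convergence and $\E R=0$ yield
\[
\E[Re^{\ii U}]=\ii c\,\E[Ue^{\ii U}].
\]
Near $0$ the function $\psi_j(t)=\log\E e^{\ii tV_j}$ is $C^1$, and $\psi_j'(0)=0$. With $F_j(t)=(\eta_j-\ii ct)\psi_j'(t)$, the last identity becomes
\begin{equation}\label{feq}
\sum\nolimits_jF_j(\xi_j)=0\quad\text{for all small }\xi\perp b\text{ with at most three non-zero entries.}
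\end{equation}
As $V_j$ is not constant, $F_j$ vanishes identically near $0$ only if $\eta_j=c=0$. Let $C$ be the support of $b$. We draw three conclusions from \eqref{feq}.
\begin{itemize}[leftmargin=1.5em]
\item If $j\notin C$, then $F_j\equiv0$ near $0$. So $\eta_j=0$ and $c=0$.
\item If $C=\{j,l\}$, then $c=0$ and $F_j(t/b_j)=-F_l(-t/b_l)$. So $\eta_j$ and $\eta_l$ can only vanish together, which $\eta\cdot b=1$ excludes.
\item If $|C|\ge3$, Pexider's equation gives $F_j(t)=-\gamma b_jt$ near $0$ for all $j\in C$. Here $\gamma\ne0$, because $\eta\neq0$. Since $\psi_j'(0)=0$, it follows that $\eta_j\ne0$ and
\begin{equation}\label{gamma}
\psi_j'(t)=-\frac{v_jt}{1-\ii t\,c/\eta_j},\qquad v_j=\frac{\gamma b_j}{\eta_j}\ne0,\qquad j\in C .
\end{equation}
These $V_j$ are all Gaussian if $c=0$, and none of them is Gaussian if $c\ne0$.
\end{itemize}
In every case, including $|C|=1$, the support of $\eta$ is $C$.

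\smallskip\noindent
\emph{Step 3: Reduction to pairs.} Now let $k$ vary, and write $\eta^k,b^k,c_k,C_k$. Since $\eta^k\cdot b^l=0$,
\begin{equation}\label{meet}
|C_k\cap C_l|\ne1\qquad(k\ne l).
\end{equation}
Suppose that $c_k\ne0$ for some $k$. Then $C_k=[d]$ and no $V_j$ is Gaussian. By \eqref{gamma}, the law of $V$ determines $\eta^k/c_k$. Rows of $M$ are not proportional, so $c_l=0$ for all $l\ne k$. Then $|C_l|\le2$ by Step 2, and by \eqref{meet} these $C_l$ are two-element sets, any two of which are equal or disjoint. If two were equal, the corresponding rows would span $\R^{C_l}$ and be orthogonal to $b^k$, which has full support. So $[d]$ contains $d-1$ disjoint two-element sets, which is absurd. Thus all $c_k$ vanish.

Call row $k$ Gaussian if every $V_j$ with $j\in C_k$ is Gaussian. If row $k$ is not Gaussian, then $|C_k|\le2$. By \eqref{meet}, any other $C_l$ that meets $C_k$ contains it. Row $l$ is then not Gaussian either, and so $C_l=C_k$. The non-Gaussian rows therefore fall into groups of at most two, each with a support disjoint from those of all other rows. For a Gaussian row $k$, \eqref{feq} says that $(\eta_j^k\operatorname{Var}V_j)_{j\in C_k}$ is proportional to $(b_j^k)_{j\in C_k}$. For any other Gaussian row $l$, the covariance of $W_k$ and $W_l$ is then a multiple of $b^k\cdot\eta^l=0$. We conclude that the coordinates of $W$ split into mutually independent groups of size at most two.

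\smallskip\noindent
\emph{Step 4: Independence within a pair.} Suppose that $\{W_1,W_2\}$ is a group. As $d\ge5$, there are two further groups; say they contain $W_3$ and $W_4$ respectively. For $t,t'\in\R$ and any choice of signs, let $\chi(w)=|w|^{\ii t}\one_{\{\pm w>0\}}$ and $\chi'(w)=|w|^{\ii t'}\one_{\{\pm w>0\}}$. Apply \eqref{pic} with $(A,s)=(\{1,3\},\frac12)$ and
\[
g=\chi(w_1)|w_3|^{\frac12-\ii t},\quad \tilde g=|w_3|^{\frac12},\qquad
g'=\chi'(w_2)|w_4|^{\frac12-\ii t'},\quad \tilde g'=|w_4|^{\frac12}.
\]
The factors contributed by $W_3$ and $W_4$ are the same on both sides. They are analytic in $t$ and $t'$ respectively and non-zero at the origin, so they can be cancelled. This leaves $\E[\chi(W_1)\chi'(W_2)]=\E\chi(W_1)\,\E\chi'(W_2)$. Hence the law of $(W_1,W_2)$ agrees with the product of its marginals on $(\R\setminus\{0\})^2$. The two measures have the same marginals, so they agree everywhere.
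\end{proof}

\section{Modelling Sources Without a Clock}\label{s:model}

\subsection{Basic Notions and Assumptions}
A \emph{clock} is a random continuous non-decreasing map $\tau:[0,\infty)\to\R$ with $\tau(u)\to\infty$. Its joint law with the source is unrestricted.

\begin{definition}[Source Classes]
For $\kappa\in\{1,2\}$, the class $\cS_\kappa$ consists of the continuous stationary IC processes $S=(S_t)_{t\in\R}$ in $\R^d$ with the following property.
\begin{itemize}[leftmargin=1.5em]
\item If $\kappa=1$, the paths are locally absolutely continuous. We put $a_t^i=|\dot S^i_t|$.
\item If $\kappa=2$, each $(S_t^i)_{t\ge0}$ is a semimartingale in its own filtration, with $\dd[S^i]_t=a_t^i\,\dd t$.
\end{itemize}
In both cases we require $\E a_0^i<\infty$. We call members of $\cS_1$ \emph{differentiable}.
\end{definition}

Derivatives are limits of difference quotients, set to $0$ where they do not exist. They are jointly stationary with $S$, and by Fubini's theorem they exist almost surely at each fixed time.

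\begin{assumption}\label{ass}
In \eqref{model}, $\tau$ is a clock and $S\in\cS_\kappa$ is ergodic. Each $S^i$ takes values in an open interval $I_i$, on which $S_0^i$ has a continuous positive density $p_i$ and on which
\[
\sigma_i(x)=\E[a_0^i\mid S_0^i=x]^{1/\kappa}
\]
has a positive $C^{\kappa-1}$ version. The mixing $f$ is a $C^\kappa$-diffeomorphism on $D=\prod_iI_i$.
\end{assumption}

This assumption is in force from now on. Let $\ell_i$ be the primitive of $1/\sigma_i$ for which $\ell_i(S_0^i)$ has median zero, and let $\ell=\ell_1\times\dots\times\ell_d$. We call $Z=\ell(S)$ the source in \emph{unit-speed scale}. It satisfies Assumption~\ref{ass} with $\sigma_i\equiv1$ and mixing $f\circ\ell^{-1}$. \emph{In all proofs we therefore assume that $S=Z$.}

\begin{definition}[Twins]
Two sources $S^i$ and $S^j$, $i\ne j$, are \emph{Gaussian twins} if $Z^i$ and $Z^j$ are Gaussian processes with the same law. For $\kappa=1$, they are \emph{weak twins} if $(Z_0^i,\dot Z_0^i)$ and $(Z_0^j,\dot Z_0^j)$ are Gaussian vectors with the same law.
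\end{definition}

\begin{definition}[Identifiability Without a Clock]\label{def:demix}
A $C^\kappa$-diffeomorphism $h$ on $f(D)$ \emph{demixes} $X$ if, possibly on an extension of the probability space, there are $\tS\in\cS_\kappa$ and a clock $\ttau$ such that almost surely
\begin{equation}\label{demix}
h(X_u)=\tS_{\ttau(u)}\qquad\text{for all }u\ge0 .
\end{equation}
The source is \emph{identifiable without a clock} if $h\circ f$ is monomial for every demixing $h$.
\end{definition}

The competing source $\tS$ need not satisfy Assumption~\ref{ass}. For any $h$ we write
\[
\varrho=h\circ f\qquad\text{and}\qquad Y_t=\varrho(S_t),
\]
so that $Y$ is the candidate output in the unobserved true time.

For $\kappa=1$, let $V(x)$ have the conditional law of $\dot S_0$ given $S_0=x$. It is IC, and the law of the \emph{velocity} $V_i(x)$ depends on $x_i$ only. Velocities are centred for almost every $x$. Indeed, if $F'$ is continuous with compact support, then
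\[
\E[F'(S_0^i)\dot S_0^i]=\E[F(S_1^i)-F(S_0^i)]=0 .
\]

\subsection{Statistics That Survive a Time Change}
Suppose that \eqref{demix} holds. We call a measurable path functional $\phi\ge0$ \emph{clock-free} if almost surely
\begin{equation}\label{clockfree}
\int_{\tau(0)}^{\tau(u)}\phi(\vartheta_tY)\,\dd t=\int_{\ttau(0)}^{\ttau(u)}\phi(\vartheta_t\tS)\,\dd t\qquad\text{for all }u\ge0 .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $h$ demix $X$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\kappa=1$, then $\phi(y)=g(y_0,\dot y_0)\Psi(y)$ is clock-free whenever $g\ge0$ is positively homogeneous of degree one in its second argument and $\Psi\ge0$ is a reparametrisation-invariant functional of $(y_t)_{t\ge0}$.
\item If $\kappa=2$, then $[Y^k,Y^l]\circ\tau$ and $[\tS^k,\tS^l]\circ\ttau$ have the same increments. In particular, $\phi(y)=\varphi(y_0)\frac{\dd}{\dd t}[y^k]_t|_{t=0}$ is clock-free for every Borel $\varphi\ge0$.
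\item There is $c\in(0,\infty)$ such that $\E\phi(\tS)=c\,\E\phi(Y)$ for all clock-free $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{a:transfer}.
\end{proof}

We will also use the following consequence of the ergodic theorem: if a stationary process almost surely vanishes at almost all times after some random time, then it vanishes almost surely at time $0$.

\section{An Identifiability Theorem for Time-Changed Nonlinear Mixtures}\label{s:main}

\subsection{Overview}
At each point $x$, the velocity of $Y$ is the linear mixture $J_\varrho(x)V(x)$. Theorem~\ref{thm:dir} forces the gradients $\nabla\varrho_k$ to be orthogonal. Next we compare how much each output coordinate moves in each region of space. Independence gives these occupation measures a product form, which makes $\varrho$ conformal after a coordinatewise rescaling. By Liouville's theorem it is then a M\"obius map, and finiteness of the stationary laws rules out inversions. The following proposition contains this geometric part.

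\begin{proposition}\label{prop:rigid}
Let $p=p_1\otimes\dots\otimes p_d$ be a continuous positive probability density on a box $D\subseteq\R^d$, where $d\ge3$ or $D=\R^2$, and let $\kappa\in\{1,2\}$. Let $\varrho$ be a $C^1$-diffeomorphism on $D$ whose gradients $\nabla\varrho_k$ are pairwise orthogonal everywhere. Suppose that there are finite measures $r_k$ and probability measures $q_k$ on $\R$ such that
\begin{equation}\label{product}
\nu_k:=\varrho_*\big(|\nabla\varrho_k|^\kappa p\,\dd x\big)=q_1\otimes\dots\otimes q_{k-1}\otimes r_k\otimes q_{k+1}\otimes\dots\otimes q_d
\end{equation}
for each $k$. Then $\beta\circ\varrho=O$ for an orthogonal matrix $O$ and a coordinatewise $C^1$-diffeomorphism $\beta$, with $(\beta_k')^\kappa$ proportional to $\dd q_k/\dd r_k$. Moreover, $O_*(p\,\dd x)$ is a product measure.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:rigid}.
\end{proof}

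\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $\kappa=1$ and suppose that one of the following holds:
\begin{enumerate}[label=\upshape(\alph*)]
\item $d\ge6$;
\item $d=5$ and the velocities are symmetric;
\item the velocities are Gaussian, and either $d\ge3$ or $\ell(D)=\R^2$.
\end{enumerate}
If there are no weak twins, then $S$ is identifiable without a clock.

More precisely, with or without twins, the following are equivalent for any $C^1$-diffeomorphism $h$ on $f(D)$ with $\E|\dot Y_0|<\infty$:
\begin{enumerate}[label=\upshape(\roman*)]
\item $(Y_0,\dot Y_0)$ is projectively IC;
\item the pairs $(Y_0^k,\dot Y_0^k)$, $k\in[d]$, are independent;
\item $h\circ f=\alpha\circ O\circ\ell$, where $\alpha$ is monomial and $O$ is an orthogonal matrix with $O_{ij}=0$ unless $i=j$ or $S^i$ and $S^j$ are weak twins.
\end{enumerate}
Every demixing $h$ satisfies $\E|\dot Y_0|<\infty$ and these three conditions.
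\end{theorem}

\begin{proof}
Let $h$ demix $X$. By Lemma~\ref{lem:transfer}, $\E g(\tS_0,\dot\tS_0)=c\,\E g(Y_0,\dot Y_0)$ for all $g\ge0$ that are homogeneous of degree one in the velocity. So $\E|\dot Y_0|<\infty$, and (i) follows from Remark~\ref{rem:pic}(i). It remains to prove the equivalence.

The implication (ii)$\Rightarrow$(i) is Remark~\ref{rem:pic}(i). Under (iii), $O$ mixes only independent copies of a centred Gaussian vector $(S_0^i,\dot S_0^i)$. It therefore preserves the law of $(S_0,\dot S_0)$, which gives (ii).

Assume (i). Given $S_0=x$, the vector $\dot Y_0$ has the law of $J_\varrho(x)V(x)$. By Remark~\ref{rem:pic}(ii) and Theorem~\ref{thm:dir},
\begin{equation}\label{pointwise}
J_\varrho(x)V(x)\ \text{ is IC for almost every }x\in D .
\end{equation}
In unit-speed scale we have $\E|V_i(x)|=1$. By Lemma~\ref{lem:DS}(i), the gradients $\nabla\varrho_k$ are orthogonal almost everywhere, hence everywhere, and
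\[
\E\big[|\dot Y_0^k|;\,Y_0\in\cdot\,\big]=\varrho_*\big(|\nabla\varrho_k|\,p\,\dd x\big)=\nu_k .
\]
Fix $j$, let $A=[d]\setminus\{j\}$, and define $q_j=\E[|\dot Y_0^A|;Y_0^j\in\cdot\,]/\E|\dot Y_0^A|$. For $k\ne j$, apply \eqref{pic} with $s=1$, $g=\varphi(y_A)|w_k|$, $\tilde g=|w_A|$, $g'=\varphi'(y_j)$ and $\tilde g'=1$, where $\varphi,\varphi'$ are bounded. It shows that $\nu_k$ is the product of its $A$-marginal and $q_j$. Since this holds for every $j\ne k$, we obtain \eqref{product}.

Proposition~\ref{prop:rigid} now gives $\beta\circ\varrho=O$, with $OS_0$ IC. By \eqref{pointwise}, $OV(x)$ is IC for almost every $x$ as well. Consider a block of $O$ of size at least two. By Lemma~\ref{lem:DS}(ii), the $S_0^i$ in this block are Gaussian with a common variance, and they are centred because their median is zero. By the same lemma, $V_i(x)$ is for almost every $x$ the centred Gaussian variable with mean absolute value one. So the sources in the block are weak twins. Permuting the rows of $O$ gives (iii).
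\end{proof}

\subsection{An Extension to Semimartingale Sources}
For rough sources, quadratic variation takes the place of speed. Here the answer to \eqref{question} is complete for $d\geq3$.

\begin{theorem}\label{thm:ito}
Let $\kappa=2$, and let $d\ge3$ or $\ell(D)=\R^2$. Every demixing $h$ satisfies $h\circ f=\alpha\circ O\circ\ell$, where $\alpha$ is monomial and $O$ is an orthogonal matrix with $O_{ij}=0$ unless $i=j$ or $S^i$ and $S^j$ are Gaussian twins. The source is identifiable without a clock if and only if there are no Gaussian twins.
\end{theorem}

\begin{proof}
Independent continuous semimartingales have zero covariation. By Lemma~\ref{lem:transfer}(ii), $[Y^k,Y^l]$ is constant after time $\tau(0)$ for $k\ne l$. Hence
\begin{equation}\label{diag}
J_\varrho(S_0)\operatorname{diag}(a_0^1,\dots,a_0^d)\,J_\varrho(S_0)^\intercal\quad\text{is diagonal almost surely.}
\end{equation}
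Since $\E[a_0^i\mid S_0]=1$, conditioning on $S_0$ shows that the gradients $\nabla\varrho_k$ are orthogonal. Write $\dd[\tS^k]_t=\tilde a_t^k\,\dd t$. By Lemma~\ref{lem:transfer}(ii) and (iii),
\[
\varrho_*\big(|\nabla\varrho_k|^2p\,\dd x\big)=c^{-1}\,\E\big[\tilde a_0^k;\,\tS_0\in\cdot\,\big].
\]
This has the form \eqref{product}, with $q_j$ the law of $\tS_0^j$. Proposition~\ref{prop:rigid} gives $\beta\circ\varrho=O$.

Suppose that $O$ has a block of size at least two. By \eqref{diag} and \eqref{block}, the $a_0^i$ in this block coincide almost surely. They are independent with mean one, so they all equal one. For each row $k$ of the block we thus have $\dd[Y^k]_t=\beta_k'(Y_t^k)^{-2}\,\dd t$. By Lemma~\ref{lem:transfer}(ii),
\[
\tau(u)-\tau(0)=\int_{\ttau(0)}^{\ttau(u)}e_t^k\,\dd t,\qquad e_t^k=\beta_k'(\tS_t^k)^2\,\tilde a_t^k ,
\]
with $\beta_k'$ extended by zero. So true time can be read from each of two different output channels $k$ and $l$. It follows that $e_0^k=e_0^l$ almost surely. These variables are independent, so they equal a constant $c'$, which is positive because $\tau$ is unbounded.

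Consequently there is a random $T$ with $\tS_t=Y_{c't+T}$ for all $t\ge\ttau(0)$. Apply the ergodic theorem to bounded functions of finitely many values of both sides. Since $Y$ is ergodic, $\tS$ has the law of $(Y_{c't})_t$. Hence $Y$ and $OS$ are IC as processes. Lemma~\ref{lem:DS}(ii), applied to all finite linear combinations $\sum_m\theta_mS_{t_m}$, shows that the sources in the block are Gaussian twins. Permuting the rows of $O$ gives the stated form.

Conversely, if $O$ rotates a pair of Gaussian twins by $\pi/4$, then $OS\in\cS_2$. So $h=O\circ f^{-1}$ demixes $X$, and $h\circ f$ is not monomial.
\end{proof}

\begin{remark}\label{rem:sharp}
(i) The bound $d\ge3$ is sharp. In Example~\ref{ex:intro} the intervals $\ell_i(I_i)$ are half-lines, so there are no twins. Let $\mathbb Q$ be the law of $S$ reweighted by $1/r(S_0)$ and normalised. Under $\mathbb Q$, the time-changed pair $(r,z)$ belongs to $\cS_2$, with marginal law $\Gamma(\theta-1)\otimes\mathrm{Beta}(\theta_1,\theta_2)$. The two laws agree on shift-invariant events, so by Thorisson's theorem \cite{Tho} some random shift $\vartheta_TS$ has law $\mathbb Q$. Thus \eqref{demix} holds for $\varrho=(r,z)$, with $\ttau(u)=\int_T^{\tau(u)}\dd t/r(S_t)$.

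(ii) If the sources in Theorem~\ref{thm:ito} satisfy $a^i=\sigma_i(S^i)^2$, as scalar diffusions do, then the clock is recovered as well. For any demixing $h$ and any $k$, the increment $\tau(u)-\tau(0)$ is a constant multiple of $\int_0^u\frac{\dd q_k}{\dd r_k}(h_k(X))\,\dd[h_k(X)]$. Up to constant factors, $q_k$ and $r_k$ are long-run averages along the curve.
\end{remark}

\subsection{Related Work}\label{s:related}
With a known clock, the closest results are the sufficient conditions on two-time densities in \cite{HM,H21,SO}, the spectral analysis in \cite{SZW}, and the theorem of \cite{H24} that Gaussian process sources are identifiable exactly when their covariance kernels are distinct. We know of no earlier identifiability theorem for nonlinear mixtures under an unknown source-dependent clock. Unlike \cite{SO}, we assume that the sources are stationary in their own time, and we do not treat discrete time. The estimation of a time warp acting on a stationary signal is an active subject in signal processing; see for example \cite{PM}.

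Several ingredients have precedents. Levin \cite{Lev} and Singer and Coifman \cite{SC} use local covariances as a Riemannian metric for source separation, and \cite{Ehs} treats derivatives as local linear mixtures. An unknown clock changes that metric and destroys the independence of the derivatives. Conformal mixing is studied in \cite{HP} and, through Liouville's theorem, in \cite{BBS}. There conformality is a hypothesis on the mixing, while here it is derived for the residual $\varrho$ of an arbitrary mixing.

Averages of homogeneous functions are the subject of zonoid equivalence \cite{MSS}. Linear ICA with dependent variances \cite{HH} multiplies the sources by scales that are independent of them, a restriction absent from Theorem~\ref{thm:dir}. Our use of three independent groups to remove a common scale follows an idea of Kotlarski \cite{Kot}. Equations such as \eqref{feq}, with their Gaussian and gamma solutions, are familiar from characterisations by constant regression \cite{KLR}.

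\section{Examples of Applicable Sources}\label{s:examples}

\subsection{Diffusions and Mechanical Systems}
Let $\dd S^i=b_i(S^i)\,\dd t+\sigma_i(S^i)\,\dd B^i$ be $d\ge3$ independent stationary diffusions on open intervals, with $C^1$ coefficients and $\sigma_i>0$. They are mixing, hence jointly ergodic, and $\ell_i$ is the Lamperti transform. By Theorem~\ref{thm:ito}, they are identifiable without a clock exactly when no two Lamperti transforms are Ornstein--Uhlenbeck processes with the same rate.

Next, let the $S^i$ be the positions of independent Langevin particles of unit mass in smooth confining potentials on $\R$, in equilibrium. Their velocities are Gaussian and independent of position, so $\ell$ is affine. By Theorem~\ref{thm:main}(c), any $d\ge2$ of them are identifiable without a clock if no two potentials are quadratic with the same curvature.

Time-reversible sources have symmetric velocities, so Theorem~\ref{thm:main} covers all of them for $d\ge5$.

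\subsection{Gaussian Processes}
Two differentiable Gaussian sources are weak twins as soon as they cross their means at the same rate. The curve separates them even then, provided that their correlation functions differ somewhere.

\begin{theorem}\label{thm:gauss}
Let $S\in\cS_1$ be an ergodic Gaussian process with non-constant components, and let $d\ge2$. Then $S$ is identifiable without a clock if and only if the autocorrelation functions of its components are pairwise distinct.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:gauss}.
\end{proof}

\section{Line Integrals as Contrast Function}\label{s:contrast}
Let $\kappa=1$. The signature contrast of \cite[Section 7]{SO} is invariant under reparametrisation, so it is natural to try it on \eqref{model}. It does not suffice.

\begin{remark}
For $d=2$, that contrast evaluates the logarithm of the expected signature on the shuffles of the words $1^m$ and $2^n$. Such a shuffle is the sum of all words with $m$ ones and $n$ twos. Passing to commuting variables shows that the value is a classical joint cumulant of the total increment $Y_1-Y_0$, divided by $m!\,n!$. For Gaussian sources, the contrast therefore vanishes at every linear map that decorrelates this one increment. This agrees with the independence theorem of \cite{BO}, which is a statement about unparametrised paths. Adjoining time to each channel removes the ambiguity, but requires the clock.
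\end{remark}

We test Definition~\ref{def:pic} instead. For $(A,s)\in\cA$ and $\omega=(\xi,\zeta)\in\R^d\times\R^d$, let
\[
g^{A,s}_\omega(y,w)=|w_A|^s|w_{A^c}|^{1-s}\exp\big(\ii(\xi\cdot y+\zeta_A\cdot\hat w_A+\zeta_{A^c}\cdot\hat w_{A^c})\big).
\]
Write $\omega_A$ for $\omega$ with the entries of $\xi$ and $\zeta$ outside $A$ set to zero, and let $\mathcal N$ be the standard Gaussian law on $\R^{2d}$. For a positive linear functional $\Lambda$ on homogeneous functions, put
\begin{equation}\label{contrast}
\Phi[\Lambda]=\frac1{\Lambda(|w|)^4}\sum_{(A,s)\in\cA}\int\Big|\Lambda(g^{A,s}_\omega)\Lambda(g^{A,s}_0)-\Lambda(g^{A,s}_{\omega_A})\Lambda(g^{A,s}_{\omega_{A^c}})\Big|^2\,\mathcal N(\dd\omega).
\end{equation}
The population contrast $\Phi(h)$ and the empirical contrast $\hat\Phi_u(h)$ are obtained from
\[
\Lambda_h(g)=\E g(Y_0,\dot Y_0)\qquad\text{and}\qquad\hat\Lambda_{h,u}(g)=\int_0^ug\big(h(X),\dd h(X)\big),
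\]
respectively. Here $\int g(y,\dd y)$ is the integral, with respect to arc length, of $g$ at the position and the unit tangent. So $\hat\Phi_u$ depends only on the oriented curve $X|_{[0,u]}$, and it is defined once that curve has positive length.

By Remark~\ref{rem:pic}(ii) and uniqueness of Fourier transforms, $\Phi(h)=0$ exactly when $(Y_0,\dot Y_0)$ is projectively IC. In the setting of Theorem~\ref{thm:main} without weak twins, and for $\E|\dot Y_0|<\infty$, we therefore have
\begin{equation}\label{zeros}
\Phi(h)=0\qquad\text{if and only if}\qquad h\circ f\text{ is monomial.}
\end{equation}

\section{Statistical Consistency}\label{s:cons}
Let $\Theta$ be a set of $C^1$-diffeomorphisms on $f(D)$. Assume that it is compact in a metric for locally uniform convergence of maps and their Jacobians. Let $\Theta_\star$ be the set of $h\in\Theta$ for which $h\circ f$ is monomial.

\begin{theorem}[Consistency]\label{thm:cons}
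In the setting of Theorem~\ref{thm:main}, suppose that there are no weak twins and that the velocities have no atoms. Suppose also that $\Theta_\star\ne\emptyset$ and
\[
\E\sup\nolimits_{h\in\Theta}|J_{h\circ f}(S_0)\dot S_0|<\infty .
\]
Then for almost every path of $S$, the following holds simultaneously for all clocks. As $u\to\infty$, we have $\sup_\Theta|\hat\Phi_u-\Phi|\to0$, and any $\hat h_u\in\Theta$ with $\hat\Phi_u(\hat h_u)\le\inf_\Theta\hat\Phi_u+o(1)$ satisfies $\operatorname{dist}(\hat h_u,\Theta_\star)\to0$.
\end{theorem}

\begin{proof}
Expression \eqref{contrast} is unchanged when $\Lambda$ is multiplied by a positive constant. We may therefore replace $\hat\Lambda_{h,u}(g)$ by the time average of $g(Y_t,\dot Y_t)$ over $[\tau(0),\tau(u)]$.

For fixed $h$, almost surely no coordinate of $\dot Y_0$ vanishes. So the random function $(h,\omega)\mapsto g_\omega^{A,s}(Y_0,\dot Y_0)$ is almost surely continuous at each fixed point, and it has an integrable envelope. Given $\varepsilon>0$, each point thus has a neighbourhood on which the expected oscillation is below $\varepsilon$. Cover $\Theta\times\{|\omega|\le N\}$ by finitely many such neighbourhoods, and apply the ergodic theorem to their centres and oscillations. This shows that the time averages converge to $\Lambda_h(g_\omega^{A,s})$ uniformly on that set, and that the limit is continuous. The same holds for $g=|w|$, whose limit is bounded away from zero on $\Theta$.

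The exceptional null set concerns $S$ only. The starting point $\tau(0)$ is irrelevant because the envelope is locally integrable in time. After normalisation, each integrand in \eqref{contrast} is at most $4$. Letting $N\to\infty$ gives $\sup_\Theta|\hat\Phi_u-\Phi|\to0$ and the continuity of $\Phi$. Hence $\Phi(\hat h_u)\to0$, and by \eqref{zeros} every limit point of $(\hat h_u)$ lies in $\Theta_\star$.
\end{proof}

\section{Conclusion}
\noindent
For the stationary sources considered here, nonlinear ICA needs the order of the observations but not their timing. For three or more semimartingale sources, and for differentiable Gaussian sources, losing the clock adds no ambiguity to the Gaussian one that is present anyway.

Two questions remain open for differentiable sources. First, Theorem~\ref{thm:dir} holds for $d\ge6$ and fails for $d=3$, and we do not know its status for general laws when $d=4$ or $5$. Accordingly, Theorem~\ref{thm:main} does not cover arbitrary velocities below dimension six. Second, for non-Gaussian sources with weak twins, Theorem~\ref{thm:main} reduces the ambiguity to rotations among the twins, but does not decide which of these rotations can occur. Deciding this requires statistics of the curve beyond the position and the tangent, such as iterated integrals.

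\appendix
\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma \ref{lem:transfer}}\label{a:transfer}
(i) The arc-length measure and the unit tangent of a continuous path of locally bounded variation are carried along by continuous non-decreasing reparametrisations. Both sides of \eqref{clockfree} therefore equal the same arc-length integral along $h(X)|_{[0,u]}$.

(ii) Let $L$ be a continuous real semimartingale. Record its successive visits to the grid $2^{-n}\mathbb Z$, counting a visit only if the grid point differs from the previous one. Let $N_n(s,t)$ be the number of visits in $[s,t]$. The step process given by these visits is uniformly within $2^{-n}$ of $L$. Integration by parts then shows that $4^{-n}N_n(s,t)\to[L]_t-[L]_s$, locally uniformly in probability. Choose one subsequence along which the convergence is almost sure and locally uniform on $\R$ for all the processes $Y^k+Y^l$ and $\tS^k+\tS^l$. Up to a bounded error, the counts are unchanged by a clock. The claim follows by polarisation.

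(iii) Let $\mathcal I$ be the invariant $\sigma$-field of $\tS$. By the ergodic theorem for non-negative functions, the left side of \eqref{clockfree} divided by $\tau(u)$ tends to $\E\phi(Y)$. The right side divided by $\ttau(u)$ tends to $\E[\phi(\tS)\mid\mathcal I]$. Both limits may be infinite.

Choose a non-zero continuous $\varphi\ge0$ with compact support in $\varrho(D)$. Let $\phi_0(y)=\varphi(y_0)|\dot y_0|$ if $\kappa=1$, and let $\phi_0$ be as in (ii) with $k=1$ if $\kappa=2$. Then $0<\E\phi_0(Y)<\infty$ and $\E\phi_0(\tS)<\infty$. Hence
\[
\frac{\tau(u)}{\ttau(u)}\longrightarrow C:=\frac{\E[\phi_0(\tS)\mid\mathcal I]}{\E\phi_0(Y)},\qquad \E C<\infty .
\]
On the invariant event $\{C=0\}$, the right side of \eqref{clockfree} for $\phi_0$ vanishes almost surely, while the left side diverges. So $C>0$ almost surely. For any clock-free $\phi$ we now get $\E[\phi(\tS)\mid\mathcal I]=C\,\E\phi(Y)$. Take expectations and put $c=\E C$. \qed

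\subsection{Proof of Proposition \ref{prop:rigid}}\label{a:rigid}
\emph{Step 1: Conformality.} Let $\Omega=\varrho(D)$, and let $J_k$ be its projection to the $k$th axis, an open interval. The density of $\nu_k$ is continuous and positive on $\Omega$ and zero elsewhere. Taking marginals in \eqref{product} shows that $q_k$ and $r_k$ are equivalent to Lebesgue measure on $J_k$. By \eqref{product} again, $\Omega$ has full measure in the box $J=\prod_kJ_k$, so it is dense there.

The densities of $q_k$ and $r_k$, which we denote by the same letters, have continuous positive versions. To see this, restrict \eqref{product} to a small box with closure in $\Omega$ and integrate out all variables but one. Put $q=\prod_kq_k$. Then \eqref{product} is the pointwise identity
\[
|\nabla\varrho_k|^\kappa\,p=\frac{r_k}{q_k}(\varrho_k)\;q(\varrho)\,|\det J_\varrho|\qquad\text{on }D .
\]
Let $\beta_k$ be a primitive of $(q_k/r_k)^{1/\kappa}$ on $J_k$, and let $T=\beta\circ\varrho$. The gradients $\nabla T_k$ are orthogonal and have a common length $\mu$, given by $\mu^\kappa p=q(\varrho)|\det J_\varrho|$. So $T$ is conformal, and its image is dense in the box $D'=\beta(J)$. Let $q'$ be the density of $\beta_*(q\,\dd y)$, a continuous positive product density on $D'$. Since $|\det J_T|=\mu^d$,
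\begin{equation}\label{dens}
p(x)\,\mu(x)^{\kappa-d}=q'(Tx)\qquad(x\in D).
\end{equation}
If $T$ is a similarity, then $\mu$ is constant and $T_*(p\,\dd x)$ is a product measure. Absorbing the dilation and the translation into $\beta$ then finishes the proof.

If $D=\R^2$, then $T$ or its conjugate is an injective entire function, so $T$ is a similarity. Let $d\ge3$. Liouville's theorem, which holds for $C^1$ maps \cite{Har}, states that a conformal map of a domain in $\R^d$ is a similarity or has the form
\[
T(x)=y^0+\rho\,O\,\frac{x-x^0}{|x-x^0|^2},\qquad x^0\notin D,\quad\rho>0,\quad O\text{ orthogonal}.
\]
It remains to exclude the second form. After translations and a dilation we may assume that $x^0=y^0=0$ and $\rho=1$. This changes \eqref{dens} by a constant factor, which we absorb into $q'$.

\smallskip\noindent
\emph{Step 2: The box is a cone.} The map $T$ is a homeomorphism of $\R^d\cup\{\infty\}$ that sends the closure of $D$ onto the closure of $D'$. A facet of $D$ whose hyperplane misses the origin would be sent to an open piece of a sphere inside the boundary of $D'$, which is impossible. So each $I_i$ is $\R$ or a half-line ending at $0$. At least one is a half-line, since $0\notin D$; say $D=(0,\infty)\times D_*$.

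The inversion preserves the cone $D$. Thus $T(D)=OD$ is open, convex and dense in $D'$, and so $OD=D'$. In particular $O$ sends the facet normal $e_1$ to a signed coordinate vector. Hence $q'\circ O$ has the form $Q_1(y_1)Q_*(y_*)$ on $D$. Write also $p=p_1(x_1)p_*(x_*)$.

Fix a unit vector $e\in D_*$. Put $P_1=p_1$, $P_2(b)=p_*(be)$, $Q_2(b)=Q_*(be)$ and $n=d-\kappa$. As $\mu(x)=|x|^{-2}$, equation \eqref{dens} gives
\begin{equation}\label{inv}
P_1(a)P_2(b)\,(a^2+b^2)^n=Q_1\Big(\frac a{a^2+b^2}\Big)\,Q_2\Big(\frac b{a^2+b^2}\Big)\qquad(a,b>0),
\end{equation}
where all four functions are continuous and positive.

\smallskip\noindent
\emph{Step 3: Regular variation.} Fix $t>0$, put $a=(t^{-1}-b^2)^{1/2}$ in \eqref{inv}, and let $b\downarrow0$. Then
\[
\frac{Q_2(tb)}{P_2(b)}\longrightarrow L(t):=\frac{t^{-n}P_1(t^{-1/2})}{Q_1(t^{1/2})} .
\]
So $Q_2(tb)/Q_2(b)\to L(t)/L(1)$. This limit is continuous and multiplicative in $t$, hence equal to $t^{\gamma_2}$ for some $\gamma_2$. Thus $Q_2$ and $P_2$ are regularly varying at $0$ with index $\gamma_2$, and
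\[
P_1(a)=L(1)\,a^{-2n-2\gamma_2}\,Q_1(1/a).
\]
Exchanging the roles of $a$ and $b$ shows that $Q_1$ and $P_1$ are regularly varying at $0$ with some index $\gamma_1$, and that $P_2(b)$ is proportional to $b^{-2n-2\gamma_1}Q_2(1/b)$. So $P_1$ and $P_2$ are regularly varying at infinity, with indices $-2n-2\gamma_2-\gamma_1$ and $-2n-2\gamma_1-\gamma_2$. Comparing indices in \eqref{inv} along $a=b\to\infty$ gives
\[
-2n-3(\gamma_1+\gamma_2)=-(\gamma_1+\gamma_2),\qquad\text{that is,}\qquad\gamma_1+\gamma_2=-n .
\]
Each $P_j$ therefore has the same index $\gamma_j$ at $0$ and at infinity.

An integrable regularly varying function has index at least $-1$ at $0$ and at most $-1$ at infinity \cite[Section 1.5]{BGT}. Since $P_1$ is integrable, $\gamma_1=-1$, and so $\gamma_2=1-n$. Then $b^{d-2}p_*(be)$ has index $\kappa-1\ge0$ at infinity, and its integral diverges. This holds for every unit vector $e\in D_*$. Integration in polar coordinates contradicts $\int p_*=1$. \qed

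\subsection{Proof of Theorem \ref{thm:gauss}}\label{a:gauss}
The value and the derivative of a scalar stationary Gaussian process at a fixed time are independent. So Assumption~\ref{ass} holds with constant $\sigma_i$, and $\ell$ is affine. Equal autocorrelation functions give Gaussian twins, which can be rotated as in the proof of Theorem~\ref{thm:ito}.

For the converse, let $h$ demix $X$. By Theorem~\ref{thm:main}(c), $\varrho=\alpha\circ O$ and $OS_0$ is IC. The process $\tS$ stays in $\varrho(D)$ after time $\ttau(0)$, and hence at all times by stationarity. By Lemma~\ref{lem:transfer}, $\alpha^{-1}(\tS)$ has finite mean speed, so it belongs to $\cS_1$. We may therefore assume that $Y=OS$. It suffices to show that this Gaussian process is IC. Then \eqref{block}, applied to $\Delta=\E[S_tS_0^\intercal]$ for all $t$, shows that the sources in a block have the same autocorrelation function. All blocks then have size one.

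Suppose that $Y$ is not IC. Then there are $k\ne l$ and $t_1>0$ such that the vector function $\rho(t)=\E[Y_tY_0^k]/\E[(Y_0^k)^2]$ has $2\delta:=|\rho_l(t_1)|>0$, while $\rho_l(0)=0$. We show that a high value of $Y^k$ is followed by a high value of $|Y^l|$ in a way that is visible on the curve. For $z\ge1$ and a Borel set $E\subseteq\R$, let
\[
T_z(y)=\inf\Big\{t\ge0:\int_0^t|\dot y^k|>z^2\Big\},\qquad
\phi_{z,E}(y)=|\dot y_0^k|\,\one_{\{y_0^k\ge z\}}\int_0^{T_z(y)}\one_E(y_t^l)\,|\dot y_t^l|\,\dd t .
\]
By Lemma~\ref{lem:transfer}(i), $\phi_{z,E}$ is clock-free. Conditioning on $\tS^k$ shows that $\E\phi_{z,E}(\tS)$ is $\E[|\dot\tS_0^l|;\tS_0^l\in E]$ times a factor that does not depend on $E$. By Lemma~\ref{lem:transfer}(iii) and the independence of $Y_0^l$ and $\dot Y_0^l$,
\begin{equation}\label{window}
\E\phi_{z,E}(Y)=\E\phi_{z,\R}(Y)\cdot\P(Y_0^l\in E).
\end{equation}
We take $E=\{|y|\ge\delta z\}$ and estimate both sides.

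\smallskip\noindent
\emph{Lower bound.} Write $Y_t=\rho(t)Y_0^k+\Gamma_t$. The pair $(\Gamma,\dot Y_0^k)$ is independent of $Y_0^k$, and $\rho$ is Lipschitz. Choose $K$ such that the event
\[
|\dot Y_0^k|\ge1/K,\qquad|\Gamma_0|+\int_0^{t_1}|\dot\Gamma|\le K
\]
has positive probability. Intersect it with $\{z\le Y_0^k\le2z\}$ and let $z$ be large. There the variation of $Y^k$ on $[0,t_1]$ is $O(z)$, so $T_z\ge t_1$. Also $|Y_0^l|\le K$ and $|Y_{t_1}^l|\ge2\delta z-K$, so $\phi_{z,E}(Y)\ge1$. Hence there is $c_1>0$ with
\[
\E\phi_{z,E}(Y)\ge c_1\,\P(Y_0^k\ge z)\qquad\text{for large }z .
\]

\smallskip\noindent
\emph{Upper bound.} Fix an integer $m\geq2$ and let $N=4m$. The Gaussian process $Y^k$ is centred, ergodic and non-constant, so its spectral measure is non-zero and has no atoms. A non-zero trigonometric polynomial has countably many zeros. The increments of $Y^k$ over $N$ consecutive intervals of length $1/N$ therefore have a non-degenerate Gaussian law, and
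\[
\P\Big(\int_0^1|\dot Y^k|\le\varepsilon\Big)\le C_N\varepsilon^N .
\]
If $T_z\ge n$ for an integer $n\geq1$, then at least half of the first $n$ unit intervals carry variation at most $2z^2/n$. By Markov's inequality, $\P(T_z\ge n)\le2C_N(2z^2/n)^N$. The variables $\dot Y_0^k$ and $\int_n^{n+1}|\dot Y^l|$ have moments of all orders, uniformly in $n$. The inequalities of Minkowski and H\"older give
\[
\Big\|\,|\dot Y_0^k|\int_0^{T_z}|\dot Y^l|\,\Big\|_{L^m}\le C\sum_{n\ge0}\P(T_z\ge n)^{1/2m}\le C'z^4 ,
\]
with constants that depend on $m$ but not on $z$. By H\"older's inequality again,
\[
\E\phi_{z,\R}(Y)\le C'z^4\,\P(Y_0^k\ge z)^{1-1/m}.
\]

\smallskip\noindent
Inserting both bounds into \eqref{window} yields
\[
c_1\,\P(Y_0^k\ge z)^{1/m}\le C'z^4\,\P(|Y_0^l|\ge\delta z)\qquad\text{for large }z .
\]
Both probabilities are Gaussian tails. The inequality fails as $z\to\infty$ once $m\delta^2\operatorname{Var}Y_0^k>\operatorname{Var}Y_0^l$. So $Y$ is IC. \qed

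\end{document}
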